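# John's sphericity test in every dimension: uniform asymptotic expansions of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yao observed that Nagao's approximation for John's test, although derived for a fixed dimension $p$, stays accurate when $p$ is close to the sample size $n$. We prove that the entire classical theory of this test is valid in every dimension. The fixed-$p$ expansion of the null distribution, stopped after $s$ terms, has error $O(n^{-s})$ uniformly over all $p\ge2$. The fixed-$p$ expansion of the local power holds to all orders, uniformly over all $p$ and all covariance matrices. Normality is not required. For data with i.i.d. entries of unknown law, we deduce a critical value whose size error is $O(1/(np))$ for all $n,p\ge2$. Within a natural family of spectral statistics, John's is the only one whose classical approximation survives in large dimensions. The main tool is a dimension-free Edgeworth theorem for degenerate quadratic statistics.

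## 1. Introduction

Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^p$ with covariance matrix $\Sigma$. Let $S_n=n^{-1}\sum_jY_jY_j'$ have eigenvalues $\ell_1,\dots,\ell_p$, with mean $\bar\ell$. John's test [13] rejects the sphericity hypothesis $H_0:\Sigma=\sigma^2I_p$ for large values of
$$T=\frac n2\operatorname{tr}\big(S_n/\bar\ell-I_p\big)^2,\qquad\text{or equivalently of}\qquad W=\frac{2T}{p}-p .$$
Put $f=(p-1)(p+2)/2$ and $P_k(u)=P(\chi^2_k\le u)$. For normal data and fixed $p$, the null limit of $T$ is $\chi^2_f$, and Nagao [17] gave a refinement of the form
$$P(T\le u)=P_f(u)+\frac1n\big\{a_pP_{f+6}(u)+b_pP_{f+4}(u)+c_pP_{f+2}(u)+d_pP_f(u)\big\}+O(n^{-2}).\tag{1.1}$$

The coefficients in (1.1) grow like $p^3$, and the derivation gives no control of the remainder when $p$ grows. For the likelihood ratio test (LRT), such approximations do fail: the chi-square limit requires $p=o(n^{1/2})$, and its Bartlett correction requires $p=o(n^{2/3})$ [12]. Yet with $n=64$ and $p$ ranging from 4 to 60, Wang and Yao [20] found the empirical size of Nagao's 5% test to stay between 0.0478 and 0.0518. That of the corrected classical LRT rose to 0.76.

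The goal of this paper is to explain this phenomenon at every order. We obtain four results.

1. The fixed-$p$ expansion of the null distribution holds to all orders, with constants independent of $p$ (Theorem 2.1). In particular, the remainder in (1.1) is at most $Cn^{-2}$ for an absolute constant $C$.
2. For i.i.d. entries, an explicit formula involving only the kurtosis gives the null distribution within $C/(np)$. Estimating the kurtosis yields a test with the same accuracy (Theorem 2.2).
3. Among the statistics $n\sum_ig(\ell_i/\bar\ell)$, only John's keeps its chi-square approximation when $p$ is proportional to $n$ (Theorem 2.3).
4. The fixed-$p$ expansion of the local power holds to all orders, uniformly in $p$ and in $\Sigma$ (Theorem 4.1).

Earlier explanations are of first order. Ledoit and Wolf [14] proved that $W\Rightarrow N(1,4)$ for normal data when $p/n$ has a positive limit, and Birke and Dette [5] allowed the limits $0$ and $\infty$. Wang and Yao [20] treated non-normal entries. Z. Li and Yao [16] extended their result to $p\gg n$ and called the test dimension-proof. Han, Jiang and Shen [11] gave a normal approximation to the power under general alternatives for normal data. These normal approximations need both $n$ and $p$ to be large, and they do not reach the $1/n$ term of (1.1). Higher-order large-dimensional expansions are known for normal likelihood ratio statistics [8, 19], where they rest on exact gamma-function formulas.

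Our method uses no random matrix theory, except in Theorem 2.3. We write $W$ in terms of a degenerate U-statistic and a few sample means, all with moments bounded uniformly in $p$. The classical bounds for degenerate U-statistics [2, 9] do not apply uniformly here: they require a fixed number of eigenvalues of the kernel to stay away from zero, whereas all our nonzero eigenvalues equal $1/p$. The Appendix proves an expansion theorem without that requirement. It builds on Bergström's expansion [3] and on Götze's symmetrization inequality and variable weights [9, 10]. It also applies to other large-dimensional tests.

Section 2 treats the null distribution, and Section 3 compares the theory with published simulations. Section 4 deals with the power. Section 5 contains the deferred proofs, and Section 6 concludes.

## 2. Dimension-free expansions

Write $Y_j=\Sigma^{1/2}X_j$, where the $X_j$ are copies of a centered vector $X$ with $EXX'=I_p$. One law of $X$ is given for each $p\ge2$. We denote the Frobenius norm by $\|\cdot\|$ and the $L^q$ norm by $\|\cdot\|_q$. We assume that there are constants $M_q$ and $\varrho<1$, independent of $p$, such that for all symmetric matrices $A$:

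**(C1)** $\|X'AX-\operatorname{tr}A\|_q\le M_q\|A\|$ for every $q\ge2$;

**(C2)** $|E\exp(iX'AX)|\le\varrho$ whenever $\|A\|\ge1$.

For a single $p$ these are the usual moment and Cramér conditions on $XX'$. They do not require independent coordinates.

We say that the population is of *i.i.d. type* if the coordinates of $X$ are i.i.d. with one fixed standardized law, which has all moments and a nonzero absolutely continuous component. The normal and Gamma populations of [20] are examples.

**Lemma 2.1.** *A population of i.i.d. type satisfies (C1) and (C2).*

Since $W$ is scale invariant, we take $\operatorname{tr}\Sigma=p$ and write
$$\varepsilon=n^{-1/2},\qquad \Sigma=I_p+\varepsilon\Theta,\qquad \delta^2=\|\Theta\|^2/p .$$
If $S_n=0$ we set $W=-\infty$.

For fixed $p$, $x$ and $\Theta$, there is an asymptotic series
$$P(W\le x)\sim\sum_{j\ge0}n^{-j/2}Q_{j,p}(x;\Theta),\qquad n\to\infty,\tag{2.1}$$
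whose odd terms vanish when $\Theta=0$. Expansions of this kind are classical [6], and (2.1) is also contained in Lemma 2.2 below. The coefficients of an asymptotic series are unique, so the $Q_{j,p}$ are those produced by any fixed-$p$ calculation.

Constants $C,c>0$ may depend on the family of populations and on quantities declared fixed, such as the order of an expansion. They never depend on $n,p,x$ or $\Sigma$.

### 2.1. The null distribution

**Theorem 2.1.** *Assume (C1), (C2) and $H_0$, and fix $s\ge1$. Then for all $n,p\ge2$,*
$$\sup_x\Big|P(W\le x)-\sum_{j=0}^{s-1}n^{-j}Q_{2j,p}(x;0)\Big|\le Cn^{-s}.$$
*Each coefficient is bounded uniformly in $p$ and $x$.*

No relation between $n$ and $p$ is imposed. The same constant serves for $p=2$, for $p=n$ and for $p=2^n$.

**Corollary 2.1.** *For normal data, (1.1) holds uniformly in $u$ and $p\ge2$, with*
$$a_p=\frac{f(p-2)(p+4)}{6p},\quad b_p=-\frac{f(2p^2+3p-6)}{4p},\quad c_p=\frac{f(p+1)}2,\quad d_p=-\frac{f(2p^2+p+2)}{12p}.$$

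These coefficients differ from those printed in the arXiv version of [20], which do not sum to zero. For $p=2$ the exact formula $P(T>u)=(1-u/n)^{(n-1)/2}$, $0\le u\le n$, confirms them. It also shows that the order $n^{-2}$ cannot be improved.

The proof starts from an identity. Put
$$\zeta_j=X_jX_j'-I_p,\qquad Z=\varepsilon\sum_j\zeta_j,\qquad r_j=p^{-1/2}\operatorname{tr}(\Sigma\zeta_j).$$
With bars denoting sample means, $\bar\ell=1+\bar r/\sqrt p$. Define an operator on symmetric matrices by
$$\langle A,\mathcal A(\varepsilon)B\rangle=p^{-1}\operatorname{tr}(\Sigma A\Sigma B)-p^{-2}\operatorname{tr}(\Sigma A)\operatorname{tr}(\Sigma B).$$
Then $\bar\ell^2(W+p)=n^{-1}\sum_{j,k}\langle X_jX_j',\mathcal A(\varepsilon)X_kX_k'\rangle$. The summand with $j=k$ equals $(p-1)(1+r_j/\sqrt p)^2$. Centering the other summands shows that $\{W\le x\}=\{V_n\le0\}$, where
$$\begin{aligned}V_n={}&\frac1n\sum_{j\ne k}\langle\zeta_j,\mathcal A(\varepsilon)\zeta_k\rangle+(1-\varepsilon^2)\Big\{\delta^2+\frac2p\operatorname{tr}\big((\Theta+\varepsilon\Theta^2)Z\big)\Big\}\\&+\Big(1-\frac1p\Big)\big(\overline{r^2}-\bar r^2\big)-(x+1)\bar\ell^2 .\end{aligned}\tag{2.2}$$
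The large diagonal contribution $p\bar\ell^2$ has cancelled exactly. This cancellation is why the dimension does no harm.

For fixed $p$, $x$ and traceless symmetric $\Theta$, formula (2.2) makes sense for every $n\ge2$, even if $I_p+\varepsilon\Theta$ is indefinite. Put
$$F_n=P(V_n\le0),\qquad\Lambda=1+|x|+\delta .$$
We need three lemmas.

**Lemma 2.2.** *Fix $K\ge1$. There are numbers $Q_j=Q_{j,p}(x;\Theta)$ such that, for $n\ge C\Lambda^6$,*
$$\Big|F_n-\sum_{j<K}\varepsilon^jQ_j\Big|\le C(\Lambda^{33}\varepsilon)^K .$$
*If $\Theta=0$, then $Q_j=0$ for odd $j$.*

**Lemma 2.3.** *Fix $K$ and $M$, and suppose $\min(|x|,\delta)\le M$. There is $\pi_0\in\{0,1\}$, independent of $n$, such that $|F_n-\pi_0|\le C(\Lambda^{-K}+\varepsilon^K)$ for all $n\ge2$.*

**Lemma 2.4.** *Let $\lambda\ge1$ and $\eta>0$. Suppose that complex numbers $u_n$ and $v_j$ satisfy, for all $n\ge\lambda^2$,*
$$|u_n|\le\eta,\qquad\Big|u_n-\sum_{j<K}v_j\varepsilon^j\Big|\le\eta(\lambda\varepsilon)^K .$$
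*Then $|v_j|\le C_K\eta\lambda^j$ for $j<K$. Moreover, for all $s\le K$ and all $n$,*
$$\Big|u_n-\sum_{j<s}v_j\varepsilon^j\Big|\le C_K\eta(\lambda\varepsilon)^s+|u_n|\mathbf 1\{n<\lambda^2\}.$$

All lemmas of this section, and Corollary 2.1, are proved in Section 5.

*Proof of Theorem 2.1.* For use in Section 4, we assume only that $\min(|x|,\delta)\le M$. Take
$$K=34s,\qquad\lambda=C_1\Lambda^{34},\qquad\eta=C_2\Lambda^{-K},$$
with $C_1,C_2$ large. By Lemmas 2.2 and 2.3, the sequence $u_n=F_n-\pi_0$ satisfies the hypotheses of Lemma 2.4. Now $\eta\lambda^s\le C$. If $n<\lambda^2$, then $\Lambda^{-K}\le C\varepsilon^s$, so $|u_n|\le C\varepsilon^s$ by Lemma 2.3. Hence, for all $n\ge2$,
$$\Big|F_n-\sum_{j<s}\varepsilon^jQ_j\Big|\le C\varepsilon^s,\qquad\text{and}\qquad|Q_j|\le C\quad(j\le s).\tag{2.3}$$
The theorem is the case $\Theta=0$, with $2s$ in place of $s$. ∎

### 2.2. A correction with error $O(1/(np))$

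Suppose the population is of i.i.d. type, and let $\beta=Ex_{11}^4-3$, where $x_{11}$ is a coordinate of $X$. For $m\ge2$, let $G_m$ be the distribution function of
$$\frac2m\Big\{\chi^2_{m(m-1)/2}+\Big(1+\frac\beta2\Big)\chi^2_{m-1}\Big\}-m,$$
with independent chi-square variables. Let $G_\infty$ be that of $N(1+\beta,4)$. The multivariate central limit theorem gives $Q_{0,p}(\cdot\,;0)=G_p$, while $G_\infty$ is the limit found in [20].

Fix $\alpha\in(0,1)$ and let $t_m(\beta)$ be the upper $\alpha$-quantile of $G_m$. Estimate $\beta$ by
$$\hat\beta=np\sum_{i,j}Y_{ij}^4\Big/\Big(\sum_{i,j}Y_{ij}^2\Big)^2-3 .$$

**Theorem 2.2.** *For a population of i.i.d. type, under $H_0$ and for all $n,p\ge2$:*

*(i)* $\displaystyle\sup_x\big|P(W\le x)-\{G_p(x)+G_n(x)-G_\infty(x)\}\big|\le\frac C{np}$;

*(ii) the test that rejects when*
$$W>\hat t:=t_p(\hat\beta)+t_n(\hat\beta)-t_\infty(\hat\beta)$$
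*has size within $C/(np)$ of $\alpha$.*

The error is the reciprocal of the total number of scalar observations, so it is small as soon as either $n$ or $p$ is large. Part (i) also quantifies the universality noted in [20]: two populations with the same kurtosis give null distributions within $C/(np)$ of each other, whatever their skewness.

The proof rests on a symmetry between $n$ and $p$, and on two more lemmas.

**Lemma 2.5.** *Let $F_{n,p}=F_{p,n}$ for $n,p\ge2$. Suppose that*
$$\Big|F_{n,p}-\sum_{j=0}^2v_{j,p}n^{-j}\Big|\le Cn^{-3},\qquad|v_{j,p}|\le C,\tag{2.4}$$
*and that $v_{0,p}\to v_{0,\infty}$. Then $|F_{n,p}-v_{0,p}-v_{0,n}+v_{0,\infty}|\le C'/(np)$, where $C'$ depends only on $C$.*

**Lemma 2.6.** *The null acceptance probabilities $P(W\le\hat t)$ satisfy (2.4) with $v_{0,p}=1-\alpha$.*

*Proof of Theorem 2.2.* In terms of the $p\times n$ data matrix $\mathbf Y$,
$$W=np\,\frac{\operatorname{tr}(\mathbf Y\mathbf Y')^2}{(\operatorname{tr}\mathbf Y\mathbf Y')^2}-n-p .$$
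Both $W$ and $\hat t$ are unchanged when $\mathbf Y$ is transposed, and under $H_0$ the entries of $\mathbf Y$ are i.i.d. So $P(W\le x)$ and $P(W\le\hat t)$ are symmetric in $(n,p)$. They satisfy (2.4) by Theorem 2.1 and Lemma 2.6, respectively. Lemma 2.5 gives both claims. ∎

### 2.3. A characterization of John's statistic

Consider $T_g=n\sum_ig(\ell_i/\bar\ell)$, where $g$ is real analytic on $(0,\infty)$ with $g(1)=g'(1)=0$ and $g''(1)=1$. The LRT corresponds to $g(x)=x-1-\log x$, and John's test to $g(x)=(x-1)^2/2$. For normal data and fixed $p$, every $T_g$ has the null limit $\chi^2_f$.

**Theorem 2.3.** *Let the data be normal and let $H_0$ hold. Suppose that for some $y_0\in(0,1)$,*
$$\sup_{2\le p\le y_0n}\ \sup_u|P(T_g\le u)-P_f(u)|\longrightarrow0\qquad(n\to\infty).$$
*Then $g(x)=(x-1)^2/2$.*

*Proof.* Let $n\to\infty$ with $p/n=y$, a small rational number. Put $x_\theta=1+y+2\sqrt y\cos\theta$ and
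$$F^y(g)=\frac2\pi\int_0^\pi\frac{g(x_\theta)}{x_\theta}\sin^2\theta\,d\theta,\qquad I^y(g)=\frac{g(x_0)+g(x_\pi)}4-\frac1{2\pi}\int_0^\pi g(x_\theta)\,d\theta .$$
By the central limit theorem of Bai and Silverstein [1], $\sum_ig(\ell_i)-pF^y(g)$ and $p(\bar\ell-1)$ are jointly asymptotically normal, with means $I^y(g)$ and $0$. A Taylor expansion in $\bar\ell$ shows that $\sum_ig(\ell_i/\bar\ell)-pF^y(g)$ is asymptotically normal with mean $I^y(g)$.

The hypothesis implies $2T_g/p-p\Rightarrow N(1,4)$. Hence $F^y(g)=I^y(g)=y/2$. John's function has these same values, so both functionals vanish on
$$g(x)-\tfrac12(x-1)^2=\sum_{k\ge3}\gamma_k(x-1)^k .$$

Suppose this difference is nonzero, and let $j\ge2$ be the first index with $(\gamma_{2j-1},\gamma_{2j})\ne(0,0)$. Put $e_j=\frac12\{4^j-\binom{2j}j\}$. As $y\to0$, the terms of order $y^j$ in the two functionals give
$$\frac{j-1}2\gamma_{2j-1}+\gamma_{2j}=0,\qquad(2j-1)e_{j-1}\gamma_{2j-1}+e_j\gamma_{2j}=0 .$$
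The determinant of this system is $\frac14\binom{2j}j-\frac184^j$, which is negative for $j\ge2$. This is a contradiction. ∎

## 3. Comparison with Monte Carlo results

The corrected John's test (CJ) of [20] uses the critical value $t_\infty(\beta)$. Let $z$ be the upper $\alpha$-quantile of the standard normal law, $\varphi$ its density, and $k=1+\beta/2$. Expanding the characteristic function (5.2) of $G_m$ to first order in $1/m$ and inserting the result in Theorem 2.2(i), we find that CJ has size
$$\alpha+\Big(\frac1n+\frac1p\Big)\varphi(z)\Big\{-k+\Big(k^2-\frac12\Big)z+\frac23(z^2-1)\Big\}+O\big(\min(n,p)^{-2}\big).\tag{3.1}$$
For the Gamma population of [20], with $\beta=1.5$ and $\alpha=0.05$, the first two terms equal $0.05+0.3715\,(1/n+1/p)$.

**Table 1.** Size of CJ for Gamma data. The simulated values are from Tables 2 and 4 of [20]; their standard error is about 0.0025.

| $(p,n)$ | Formula (3.1) | Simulated |
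|---|---|---|
| (8, 64) | 0.1022 | 0.0804 |
| (16, 64) | 0.0790 | 0.0780 |
| (32, 64) | 0.0674 | 0.0703 |
| (64, 64) | 0.0616 | 0.0624 |
| (320, 64) | 0.0570 | 0.0577 |
| (1280, 64) | 0.0561 | 0.0555 |
| (32, 128) | 0.0645 | 0.0695 |
| (32, 256) | 0.0631 | 0.0634 |
| (32, 512) | 0.0623 | 0.0606 |

For $p\ge16$ the formula accounts for the observed excess over 0.05 to within about two standard errors. At $p=8$ its remainder is no longer negligible. The error of CJ is governed by the smaller of $n$ and $p$, and the critical value of Theorem 2.2(ii) removes this error.

## 4. Asymptotic powers: under an arbitrary alternative

The series (2.1) was designed for fixed $p$ and for $\Sigma$ within $O(n^{-1/2})$ of sphericity. Neither restriction is needed.

**Theorem 4.1.** *Assume (C1) and (C2), and fix $s\ge1$ and $M>0$. For all $n,p\ge2$, all nonzero covariance matrices $\Sigma$ and all $|x|\le M$,*
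$$\Big|P(W\le x)-\sum_{j=0}^{s-1}n^{-j/2}Q_{j,p}(x;\Theta)\Big|\le Cn^{-s/2},\qquad\Theta=\sqrt n\Big(\frac{p\Sigma}{\operatorname{tr}\Sigma}-I_p\Big).$$
*If $\|\Theta\|^2\le M^2p$, the bound holds for all real $x$.*

*Proof.* This is (2.3). ∎

At a fixed level, the critical values above are bounded on the scale of $W$. So the theorem describes the whole power function. Its leading term is
$$Q_{0,p}(x;\Theta)=P\big(\|\Theta+\Gamma\|^2\le p(p+x)\big),$$
where $\Gamma$ is a centered Gaussian matrix with the covariance of the traceless part of $XX'$.

For normal data, let $u_\alpha$ be the upper $\alpha$-quantile of $\chi^2_f$. The case $s=1$ reads
$$\sup_{p\ge2}\ \sup_\Sigma\Big|P(T>u_\alpha)-P\Big\{\chi^2_f\big(\tfrac12\|\Theta\|^2\big)>u_\alpha\Big\}\Big|\le\frac C{\sqrt n},$$
with a noncentral chi-square variable on the right of the difference.

For finitely many spikes $a_i$ and $p/n\to y$, one has $\delta^2\to y^{-1}\sum_i(a_i-1)^2$. The leading term then reduces to the spiked power formula of [20].

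## 5. Additional proofs

We repeatedly use Burkholder's inequality in the form
$$\Big\|\sum_jD_j\Big\|_q^2\le C_q\sum_j\|D_j\|_q^2\qquad(q\ge2)\tag{5.1}$$
for martingale differences $D_j$. Applied twice, it bounds a degenerate sum $\sum_{j\ne k}w_jw_kh_{jk}$ in $L^q$ by $C_q\sum_jw_j^2\cdot\max\|h_{jk}\|_q$.

### 5.1. Proof of Lemma 2.1

Condition (C1) is Whittle's inequality for quadratic forms [21].

Both $x_{11}$ and $x_{11}^2$ have absolutely continuous components. By the Riemann–Lebesgue lemma and (A.3) below, their characteristic functions are bounded in modulus by $\exp\{-c\min(1,t^2)\}$.

Let $\|A\|\ge1$, and let $A_o$ be the off-diagonal part of $A$. If $\|A_o\|\le\eta\le1/2$, then
$$|Ee^{iX'AX}|\le e^{-3c/4}+E|X'A_oX|\le e^{-3c/4}+\sqrt2\,\eta .$$
This is below 1 for a small fixed $\eta$.

If $\|A_o\|>\eta$, averaging over random partitions of the coordinates gives a partition whose off-diagonal block $B$ has $\|B\|\ge\eta/2$. Let $\tilde X$ be the difference of two independent copies of the second group of coordinates. The symmetrization inequality (A.4) gives
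$$|Ee^{iX'AX}|^4\le E\exp\{-c\min(1,|B\tilde X|^2)\}.$$
The variable $|B\tilde X|^2$ has mean $2\|B\|^2$ and, by (C1), $L^2$ norm at most $C\|B\|^2$. By the Paley–Zygmund inequality it exceeds $\eta^2/4$ with probability bounded below. This proves (C2). ∎

### 5.2. Proof of Lemma 2.2

*Large $p$.* Applying (C1) to $vv'$ and to $A^2$ gives $\|X_1'AX_2\|_q\le C_q\|A\|$. The kernel $\operatorname{tr}(A\zeta_1B\zeta_2)$ is obtained from $(X_1'AX_2)(X_1'BX_2)$ by centering in each argument. Hence
$$\|\operatorname{tr}(A\zeta_1B\zeta_2)\|_q\le C_q\|A\|\,\|B\| .$$
So $\mathcal A(\varepsilon)$ is a quadratic polynomial in $\varepsilon$, and the kernels of its coefficients have $L^q$ norms at most $C_q\Lambda^2$.

Let $\xi_j\in\mathbb R^6$ consist of the two variables
$$\operatorname{tr}\zeta_j/\sqrt p,\qquad\operatorname{tr}(\Theta\zeta_j)/(\Lambda\sqrt p),$$
their three centered products of degree two, and $\operatorname{tr}(\Theta^2\zeta_j)/(\Lambda^2p)$. Since $\|\Theta^2\|\le p\delta^2$, (C1) gives $\|\xi_j\|_q\le C_q$. All terms of (2.2) after the first form a polynomial in $\varepsilon$ and $\varepsilon\sum_j\xi_j$. Its degree is at most 6, and its coefficients are at most $C\Lambda^3$.

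The operator $\mathcal A(0)$ is $p^{-1}$ times the projection onto traceless matrices. Its squared distance from the operators of rank at most $k_0$ is $(f-k_0)_+/p^2$, which is at least $1/4$ when $p$ exceeds some $p_0=p_0(K)$.

For such $p$, Theorem A.1 applies with $d=6$ and with $C\Lambda^3$ in place of $\Lambda$. It gives the lemma. Its parity condition holds when $\Theta=0$.

*Small $p$.* For $p\le p_0$ only finitely many laws are involved. We use the Edgeworth theorem for i.i.d. vectors that have all moments and satisfy Cramér's condition [4, §20]. Uniformly over convex sets $\mathcal C$,
$$P(Z\in\mathcal C)=\int_{\mathcal C}\omega(\varepsilon,z)\,dz+O(\varepsilon^K).$$
Here $\omega$ is the limiting normal density times a polynomial in $(\varepsilon,z)$, and $\omega(-\varepsilon,-z)=\omega(\varepsilon,z)$.

We may assume $\|\varepsilon\Theta\|\le1/2$. Since $S_n=\Sigma^{1/2}(I+\varepsilon Z)\Sigma^{1/2}$, the event
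$$\{W\le x\}=\big\{\|S_n-\bar\ell I\|\le\varepsilon\sqrt{p(p+x)}\,\bar\ell\big\}$$
is a convex condition on $Z$. (For $x<-p$ it is a single point, and all $Q_j$ vanish.) Substitute
$$z=aI+(1+\varepsilon a)\Sigma^{-1/2}B\Sigma^{-1/2},\qquad\operatorname{tr}B=0 .$$
The Jacobian is $\sqrt p\,(1+\varepsilon a)^f(\det\Sigma)^{-(p+1)/2}$. The region becomes $\{1+\varepsilon a>0,\ \|\Theta+B\|^2\le p(p+x)\}$.

As $a=\operatorname{tr}(\Sigma z)/p$, restricting to $|a|\le\varepsilon^{-1/2}$ costs $O(\varepsilon^K)$. Replace $\varepsilon$ in the transformed integrand, including in $\Sigma$, by $\tau\in[0,\varepsilon]$. On the restricted range, $\|z\|\ge c(|a|+\|B\|)$. So the $j$th derivative of the integrand in $\tau$ is at most $C\Lambda^j\exp\{-c(a^2+\|B\|^2)\}$.

Apply Taylor's formula at $\tau=0$, and then extend the range of $a$ to $\mathbb R$. This gives the expansion with error $C(\Lambda\varepsilon)^K$. When $\Theta=0$, the symmetry $(\tau,a,B)\mapsto(-\tau,-a,-B)$ removes the odd terms. ∎

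### 5.3. Proof of Lemma 2.3

Put $A_n=V_n+(x+1)\bar\ell^2$. We have $\|\Sigma\|^2/p=1+\varepsilon^2\delta^2$. The moment bounds of Section 5.2 and (5.1) give
$$\|A_n-(1-\varepsilon^2)\delta^2\|_q\le C_q(1+\delta+\varepsilon\delta^2),\qquad\|\bar\ell-1\|_q\le C_q\varepsilon(1+\varepsilon\delta).$$
The claim is trivial when $\Lambda$ is bounded, so two cases remain.

If $|x|\le M$ and $\delta$ is large, then $V_n\le0$ forces $|V_n-(1-\varepsilon^2)\delta^2|\ge\delta^2/2$. Markov's inequality gives $F_n\le C(\delta^{-1}+\varepsilon)^K$.

If $\delta\le M$ and $|x|$ is large, then
$$|F_n-\mathbf 1\{x>0\}|\le P(\bar\ell<1/2)+P(|A_n|\ge|x+1|/4)\le C(\varepsilon^K+|x|^{-K}).\qquad∎$$

### 5.4. Proof of Lemma 2.4

Let $N=\lceil\lambda^2\rceil$. Taking $n=Nk^2$ shows that the polynomial $\sum_{j<K}v_jN^{-j/2}z^j$ is bounded by $2\eta$ at $z=1/k$ for $k=1,\dots,K$. By Lagrange interpolation its coefficients are at most $C_K\eta$. This is the bound on $v_j$.

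If $n\ge\lambda^2$, each term $v_j\varepsilon^j$ with $j\ge s$ is at most $C_K\eta(\lambda\varepsilon)^s$. If $n<\lambda^2$, the same is true of each term with $j<s$. The second claim follows. ∎

### 5.5. Proof of Corollary 2.1

By Theorem 2.1, it suffices to compute the $1/n$ term for fixed $p$. From the Wishart density, the traceless matrix $B=\sqrt n(S_n/\bar\ell-I)$ has density proportional to $\det(I+\varepsilon B)^{(n-p-1)/2}$. Put $m_k=\operatorname{tr}B^k$, so that $T=m_2/2$.

The event $\|B\|>\log n$ has probability $O(n^{-2})$. On its complement, the density expands as a constant times
$$e^{-m_2/4}\Big\{1+\frac{\varepsilon m_3}6+\varepsilon^2\Big(\frac{m_3^2}{72}-\frac{m_4}8+\frac{(p+1)m_2}4\Big)+\cdots\Big\}.$$
Under the limiting Gaussian law, a homogeneous polynomial $h$ of degree $2k$ satisfies $E[h\mathbf 1\{T\le u\}]=(Eh)P_{f+2k}(u)$. Therefore
$$a_p=Em_3^2/72,\qquad b_p=-Em_4/8,\qquad c_p=(p+1)f/2,$$
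and normalization gives $d_p=-a_p-b_p-c_p$.

Add to $B$ an independent matrix $\gamma I$ with $\gamma\sim N(0,2/p)$. The sum $G$ is a GOE matrix, and Wick's formula gives
$$E\operatorname{tr}G^4=2p^3+5p^2+5p,\qquad E(\operatorname{tr}G^3)^2=24p^3+54p^2+42p .$$
On the other hand,
$$E\operatorname{tr}G^4=Em_4+E(6\gamma^2m_2+p\gamma^4),\qquad E(\operatorname{tr}G^3)^2=Em_3^2+E(3\gamma m_2+p\gamma^3)^2 .$$
Since $m_2\sim2\chi^2_f$, we obtain $Em_4=2f(2p^2+3p-6)/p$ and $Em_3^2=12f(p-2)(p+4)/p$. ∎

### 5.6. Proof of Lemma 2.5

Write $D_{n,p}=F_{n,p}-v_{0,p}-v_{0,n}+v_{0,\infty}$, and let $N\ge2$ be a power of 2. Quadratic interpolation in $1/n$ at $n=N,2N,3N$ is a bounded operator for the supremum norm on $\{n\ge N\}$, with norm bounded independently of $N$. Apply it in both variables. By (2.4) and symmetry,
$$F_{n,p}=\sum_{a,b=0}^2c_{ab}(N)n^{-a}p^{-b}+O(N^{-3}),\qquad n,p\ge N .$$

Comparing $N$ with $2N$ gives $|c_{ab}(2N)-c_{ab}(N)|\le CN^{a+b-3}$. Summing these bounds gives $|c_{ab}(N)|\le CN^{a+b-2}$ for $a,b\ge1$. Letting $n$, $p$ or both tend to infinity in the last display shows that only these terms contribute to $D_{n,p}$, up to $O(N^{-3})$. Hence $D_{p,p}=O(p^{-2})$.

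Let $v_{1,\infty}$ be a limit point of $(v_{1,q})$. By (2.4),
$$D_{n,p}=(F_{n,p}-v_{0,p})-\lim_{q\to\infty}(F_{n,q}-v_{0,q})=\frac{v_{1,p}-v_{1,\infty}}n+O(n^{-2}).$$
Taking $n=p$ gives $v_{1,p}-v_{1,\infty}=O(1/p)$. This proves the lemma for $n\ge p$, and symmetry covers $n<p$. ∎

### 5.7. Proof of Lemma 2.6

With $u=1/m$ and $k=1+\beta/2$, the characteristic function of $G_m$ is
$$\exp\Big\{-\frac{it}u-\frac{1-u}{4u^2}\log(1-4itu)-\frac{1-u}{2u}\log(1-4iktu)\Big\}.\tag{5.2}$$
The exponent extends smoothly to $u=0$, and its derivatives in $(u,\beta)$ grow polynomially in $t$. For $u\le u_0\le1/2$, the modulus of (5.2) is at most $(1+16t^2u_0^2)^{-1/(16u_0^2)}$. Taking $u_0$ small, Fourier inversion and the implicit function theorem show that $t_m(\beta)$ is $C^7$ in $(1/m,\beta)$ up to $m=\infty$. For each fixed $m$ it is also smooth in $\beta>-2$. Since $\hat\beta$ is consistent, the acceptance probability tends to $1-\alpha$ for fixed $p$.

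*Large $p$.* Put
$$\xi_j=\Big(r_j,\ r_j^2-Er_j^2,\ p^{-1/2}\sum_i(x_{ij}^4-Ex_{11}^4)\Big),\qquad R_n=\varepsilon\sum_j\xi_j .$$
Then $\hat t$ is a function of $(\varepsilon^2,\varepsilon R_n)$. Near the origin it is $C^7$, with bounds independent of $p$.

Acceptance is the event $V_n\le0$, with $\Theta=0$ and $x=\hat t$ in (2.2). Replace $\hat t$ by its Taylor polynomial of degree 6. For large $n$, this changes $V_n$ by at most $n^{-3}$ unless $|R_n|>n^{1/15}$, an event of probability $O(n^{-3})$.

For $p$ above a constant, the modified statistic satisfies Theorem A.1 with $s=6$, bounded $\Lambda$ and the parity condition. Evaluate its expansion at $\pm n^{-3}$ and use the Lipschitz bound on the coefficients. This gives (2.4).

*Small $p$.* The components of $(XX',\sum_ix_i^4)$, with $XX'$ regarded as a symmetric matrix, are polynomials that are linearly independent together with the constant 1. So the sum of sufficiently many copies is a polynomial map of full rank almost everywhere, and its law has an absolutely continuous component. Under this condition the Edgeworth expansion of the normalized sum $(Z,Z_4)$ holds in total variation [4, Theorem 19.5].

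Restrict to $|a|,|z_4|\le\varepsilon^{-1/2}$ and substitute
$$z=aI+(1+\varepsilon a)\{p(p+\hat t)\}^{1/2}B,\qquad\operatorname{tr}B=0 .$$
Here $p+\hat t$ is a $C^7$ function of $(\varepsilon^2,\varepsilon a,\varepsilon z_4)$, close to $p+t_p(\beta)>0$. The acceptance region becomes $\|B\|\le1$. The Taylor expansion and parity argument of Section 5.2 now give (2.4). ∎

## 6. Concluding remarks

For John's test, the fixed-dimensional and large-dimensional theories coincide at every order. Three points summarize the picture.

(a) The robustness observed in [20] comes from the exact cancellation in (2.2). It extends to the whole power function and to non-normal populations.

(b) For normal data, the errors of the normal limit, the chi-square limit and Nagao's formula are $O(1/n+1/p)$, $O(1/n)$ and $O(n^{-2})$, respectively. For i.i.d. entries, transposing the data when $p>n$ gives error $O(\max(n,p)^{-s})$ for any $s$.

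(c) No other statistic of the form $T_g$ shares this robustness.

Some conditions like (C1) and (C2) are necessary. The test fails for scale mixtures [15], and for $\pm1$ entries $npW$ is an integer, so its distribution function has jumps.

We have not made the constants explicit or minimized the number of moments. An unknown mean is covered for normal data, by replacing $n$ with $n-1$. For other populations that case is not treated here.

## Appendix A. Dimension-free expansions for quadratic statistics

Let $\mathcal E$ be a Euclidean space of any finite dimension. Let $(\zeta_j,\xi_j)$ be i.i.d., centered and square integrable in $\mathcal E\times\mathbb R^d$. Let $\mathcal A(\tau)=\sum_{i=0}^d\tau^i\mathcal A_i$, with symmetric operators $\mathcal A_i$ on $\mathcal E$. Let $\Psi$ be a polynomial on $\mathbb R\times\mathbb R^d$ of degree at most $d$. We study
$$V_n=D_n+\Psi(\varepsilon,R_n),\qquad D_n=\frac1n\sum_{j\ne k}\langle\zeta_j,\mathcal A(\varepsilon)\zeta_k\rangle,\qquad R_n=\varepsilon\sum_j\xi_j .$$
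Assume, for some $\Lambda\ge1$:

(a) $\|\langle\zeta_1,\mathcal A_i\zeta_2\rangle\|_q\le M_q\Lambda$ and $\|\xi_1\|_q\le M_q$ for all $q$, and the coefficients of $\Psi$ are at most $\Lambda$ in modulus;

(b) $|Ee^{i\langle u,\zeta_1\rangle}|\le\varrho<1$ for $|u|\ge1$;

(c) the Hilbert–Schmidt distance from $\mathcal A_0$ to the operators of rank at most $k_0$ is at least $c_0>0$.

Condition (c) allows every individual eigenvalue of $\mathcal A_0$ to be arbitrarily small.

**Theorem A.1.** *Fix $d,s\ge1$ and assume (a)–(c) with $k_0=4\{4s+2+d(d+2)\}$. There are functions $Q_j$, independent of $n$, such that for $n\ge C\Lambda^2$,*
$$\sup_x\Big|P(V_n\le x)-\sum_{j<s}\varepsilon^jQ_j(x)\Big|\le C(\Lambda^{d+5}\varepsilon)^s,$$
*and $|Q_j|+|Q_j'|\le C\Lambda^{(d+5)s}$ for $j<s$. The constant $C$ depends only on $d,s,(M_q),\varrho$ and $c_0$. If $\mathcal A(-\tau)=\mathcal A(\tau)$ and $\Psi(-\tau,-z)=\Psi(\tau,z)$, the odd terms vanish.*

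As another application, take $\zeta_j=X_j$ of i.i.d. type and $\mathcal A=\Sigma/\|\Sigma\|$. Whenever (c) holds, the theorem gives dimension-free expansions in powers of $1/n$ for the one-sample Chen–Qin statistic [7]. With $\xi_j=X_j'\mathcal AX_j-\operatorname{tr}\mathcal A$ and $\Psi(\tau,z)=\tau z$, it does the same for $n|\bar Y|^2$.

*Proof.* Write $\phi_n(t)=Ee^{itV_n}$, $L=\Lambda(1+|t|)$ and $t_*=\min(1,|t|)$.

*Step 1: expansion of $\phi_n$.* We show that there are functions $\phi^{(j)}$ such that, for every $K\ge1$ and $n\ge2K$,
$$\Big|\phi_n(t)-\sum_{j<K}\varepsilon^j\phi^{(j)}(t)\Big|\le C_K\,t_*L^{3K}\varepsilon^K.\tag{A.1}$$

Consider finitely many independent blocks $(\zeta_j,\xi_j)$. Each is either *original*, with the given law, or *Gaussian*, with the same mean and covariance. For $|\tau|\le1$ and weights with $\sum w_j^2\le1$, set
$$\begin{aligned}V(\tau,w)={}&\sum_{j\ne k}w_jw_k\langle\zeta_j,\mathcal A(\tau)\zeta_k\rangle+\Psi\Big(\tau,\sum_jw_j\xi_j\Big)\\&+\sum_{j\text{ Gaussian}}w_j^2\big\{\langle\zeta_j,\mathcal A(\tau)\zeta_j\rangle-E\langle\zeta_j,\mathcal A(\tau)\zeta_j\rangle\big\},\end{aligned}$$
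and $H(\tau,w)=Ee^{itV(\tau,w)}$. We use three facts.

1. Gaussian blocks with weights $w$ and $w'$ can be merged into one block of weight $(w^2+w'^2)^{1/2}$ without changing $H$. The sign of a Gaussian weight is immaterial.

2. Each partial derivative of $H$ of order $m\ge1$ is at most $C_mt_*L^m$.

   To see this, note that a kernel with one original and one Gaussian argument is conditionally normal. By Jensen's inequality and (a), its $L^q$ norm is at most $C_q\Lambda$. Purely Gaussian kernels, including the centered diagonal ones, are quadratic Gaussian polynomials with $L^2$ norm at most $\sqrt2M_2\Lambda$, so they obey the same bound. By (5.1), each partial derivative of $V$ has $L^q$ norm at most $C_q\Lambda$. The chain rule and Hölder's inequality give the claim.

3. At $w_j=0$, the values of $H$, $\partial_{w_j}H$ and $\partial^2_{w_j}H$ do not depend on the type of block $j$.

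   Indeed, at $w_j=0$ the variable $V$ is independent of that block, and $\partial_{w_j}V$ is linear in it. Also $\partial^2_{w_j}V$ is a quadratic form in $\xi_j$, plus, in the Gaussian case, a centered function of block $j$ alone.

Let $u_i$ be the value of $H$ at $\tau=\varepsilon$ with $i$ original and $n-i$ Gaussian blocks, all of weight $\varepsilon$. Then $u_n=\phi_n(t)$. Newton's forward difference formula gives
$$\Big|u_n-\sum_{k<K}\binom nk\Delta^ku_0\Big|\le\binom nK\max_i|\Delta^Ku_i|.\tag{A.2}$$

The difference $\Delta^ku_i$ is a signed sum over the $2^k$ choices of type for $k$ marked blocks. By fact 3, as a function of the marked weights it has a zero of order three in each of them. Taylor's formula in each weight and fact 2 give $|\Delta^Ku_i|\le Ct_*L^{3K}\varepsilon^{3K}$. So the right side of (A.2) is at most $Ct_*L^{3K}\varepsilon^K$.

By fact 1, $\Delta^ku_0=\psi_k(\varepsilon)$. Here $\psi_k(\tau)$ is the signed sum with $k$ marked blocks of weight $\tau$ and one Gaussian block of weight $(1-k\tau^2)^{1/2}$. This function does not depend on $n$, and it is $O(\tau^{3k})$ at zero. For $\tau^2\le1/(2K)$ and $m\ge1$, its $m$th derivative is at most $Ct_*L^m$.

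Expand $\psi_k$ with a remainder of order $K+2k\le3K$, and multiply by
$$\binom nk=\frac{\varepsilon^{-2k}}{k!}\prod_{i<k}(1-i\varepsilon^2).$$
No negative powers of $\varepsilon$ remain. This proves (A.1), and shows that $|\phi^{(j)}|\le Ct_*L^{3K}$ for $1\le j<K$. Also $\phi^{(0)}$ is the characteristic function of an integrable variable. Under the parity condition each $\psi_k$ is even, so the odd $\phi^{(j)}$ vanish.

*Step 2: decay of $\phi_n$.* Put $\chi(u)=Ee^{i\langle u,\zeta_1\rangle}$. For integers $m$ one has $1-|\chi(mu)|^2\le m^2(1-|\chi(u)|^2)$. Together with (b), this gives
$$|\chi(u)|^2\le\exp\{-c\min(1,|u|^2)\}.\tag{A.3}$$

For independent random elements $\omega_1,\omega_2$, two applications of the Cauchy–Schwarz inequality give the symmetrization inequality
$$\big|Ee^{i\{a(\omega_1)+b(\omega_2)+\langle u(\omega_1),v(\omega_2)\rangle\}}\big|^4\le Ee^{i\langle\tilde u,\tilde v\rangle}.\tag{A.4}$$
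Here $a,b$ are arbitrary real functions, and a tilde denotes the difference of two independent copies.

Split the sample into two groups of size at least $n/3$, and let $S^{(1)},S^{(2)}$ be the sums of the $\zeta_j$ in each. By (A.3),
$$0\le Ee^{i\langle u,\tilde S^{(l)}\rangle}\le e^{-cn}+e^{-cn|u|^2},\qquad l=1,2.\tag{A.5}$$
Apply (A.4), and then (A.5) with $l=1$. For every $v\in\mathbb R^d$,
$$|Ee^{itD_n+iv'R_n}|^4\le e^{-cn}+E\exp\{-ct^2|\mathcal A(\varepsilon)\tilde S^{(2)}|^2/n\}.$$
Write $e^{-|z|^2/2}=Ee^{i\langle\gamma,z\rangle}$ with $\gamma$ standard normal in $\mathcal E$. Apply (A.5) with $l=2$, and integrate over $\gamma$. We obtain
$$|Ee^{itD_n+iv'R_n}|^4\le2e^{-cn}+\det\{I+ct^2\mathcal A(\varepsilon)^2\}^{-1/2}.\tag{A.6}$$

By (A.3), the covariance of $\zeta_1$ is at least $cI$, so (a) gives $\|\mathcal A_i\|\le C\Lambda$. Hence, for $n\ge C\Lambda^2$, the operator $\mathcal A(\varepsilon)$ satisfies (c) with $c_0/2$. After removing any $k_0$ of its squared eigenvalues, the rest sum to at least $c_0^2/4$. Their $k_0$th elementary symmetric function is therefore at least $(c_0^2/4)^{k_0}/k_0!$, and the determinant in (A.6) is at least $1+c|t|^{2k_0}$. Thus
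$$\sup_v|Ee^{itD_n+iv'R_n}|\le C(1+|t|)^{-k_0/4},\qquad|t|\le n^s.\tag{A.7}$$

From now on let $K=4s+2$. Take a smooth cutoff $\kappa$ with $\mathbf 1\{|z|\le1\}\le\kappa(z)\le\mathbf 1\{|z|\le2\}$, and put
$$h(z)=e^{it\Psi(\varepsilon,z)}\kappa\big(z/(1+|t|)\big).$$
The derivatives of $h$ up to order $d+1$ are at most $C\{\Lambda(1+|t|)^d\}^{d+1}$, and its support has volume at most $C(1+|t|)^d$. Its Fourier transform therefore has $L^1$ norm at most $C\Lambda^{d+1}(1+|t|)^{d(d+2)}$. Moreover, $P(|R_n|>1+|t|)\le C(1+|t|)^{-K}$. Fourier inversion of $h$ and (A.7) give
$$|\phi_n(t)|\le C\Lambda^{d+1}(1+|t|)^{-K},\qquad n\ge C\Lambda^2,\quad|t|\le n^s.\tag{A.8}$$

*Step 3: inversion.* Fix $t$ and apply Lemma 2.4 to the sequence $\phi_n(t)$, with $\lambda=CL^4$ and $\eta=C\Lambda^{d+1}(1+|t|)^{-K}$. Its hypotheses follow from (A.1) and (A.8). We get $|\phi^{(j)}(t)|\le C\eta L^{4j}$ for all $t$. In the range of (A.8), we also get
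$$\Big|\phi_n(t)-\sum_{j<s}\varepsilon^j\phi^{(j)}(t)\Big|\le C\Lambda^{4s+d+1}\varepsilon^s(1+|t|)^{-2}.\tag{A.9}$$

Define
$$Q_j(x)=\tfrac12\mathbf 1\{j=0\}-\frac1\pi\int_0^\infty\operatorname{Im}\{e^{-itx}\phi^{(j)}(t)\}\,\frac{dt}t .$$
Then $Q_0$ is a distribution function. The stated bounds on $Q_j$ and $Q_j'$ follow from the two bounds on $\phi^{(j)}$.

Prawitz's smoothing inequality [18] (see also [2]) implies that, for an integrable variable $V$ with characteristic function $\phi$ and any $A>0$,
$$\Big|P(V\le x)-\frac12+\frac1\pi\int_0^A\operatorname{Im}\{e^{-itx}\phi(t)\}\frac{dt}t\Big|\le\frac CA\int_0^A|\phi(t)|\,dt,$$
with an absolute constant $C$. Take $V=V_n$ and $A=n^s$. By (A.8), the right side is at most $C\Lambda^{d+1}n^{-s}$.

On $[0,1]$ use (A.1) at order $s$, and on $[1,A]$ use (A.9). The integrals defining the $Q_j$ contribute at most $C\Lambda^{4s+d+1}/A$ beyond $A$. The total error is at most $C\Lambda^{4s+d+1}\varepsilon^s$, which proves the theorem. ∎
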